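\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\pt}{\partial}
\newcommand{\vp}{\varphi}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\sM}{\mathsf M}
\newcommand{\sT}{\mathsf T}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}

\title{\bf The Critical Carleman Exponent for Degenerate Parabolic Equations
with Randomly Perturbed Weights and Its Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

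\begin{document}
\maketitle

\begin{abstract}
We study parabolic equations on a smooth bounded domain of $\R^N$, $N\ge2$, whose
diffusion matrix is $d^\al$ times a smooth positive definite matrix. Here $d$ is the
distance to the boundary and $0<\al<1+1/N$. Let
$k>k_*=\max\{1,(N-1)/(N+1-N\al)\}$. We multiply the diffusion by an explicit random
scalar factor, which depends on $k$ and is as close to $1$ as desired in any given
$C^r$ norm. Almost surely, the backward equation then satisfies, for every nonempty
open observation set, a Carleman-type estimate with weights that depend on time only
and blow up like $[t(T-t)]^{-k}$. As an application, the equation is null controllable
with cost at most $C\exp(CT^{-k})$. For control sets away from the boundary, no
measurable diffusion comparable to $d^\al$ admits an exponent $k<k_*$.
\end{abstract}

\section{Introduction}

Carleman estimates for degenerate parabolic equations have been developed in many
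works, among them \cite{ACF,CMV1,CMV2,GYZ}. Throughout this paper,
$\Om\subset\R^N$ $(N\ge2)$ is a bounded connected domain with $C^\infty$ boundary. The
function $d\in C^\infty(\overline\Om)$ is positive in $\Om$ and equals the distance
to $\pt\Om$ near $\pt\Om$, and
\[
w=d^\al,\qquad 0<\al<1+\tfrac1N .
\]
Let $A$ be a measurable symmetric matrix function with
\begin{equation}\label{A}
C^{-1}w|\xi|^2\le A\xi\cdot\xi\le Cw|\xi|^2\quad\text{a.e. in }\Om,\ \text{for all }\xi\in\R^N.
\end{equation}
We call $A$ \emph{smooth} if $A/w\in C^\infty(\overline\Om)$. Let $Q=\Om\times(0,T)$
and let $\om\subset\Om$ be open and nonempty. We consider the control system
\begin{equation}\label{E1}
\pt_tv-\Div(A\nabla v)=1_\om f\ \text{ in }Q,\qquad v(0)=v_0\in L^2(\Om),
\end{equation}
and the backward equation
\begin{equation}\label{E2}
\pt_t\vp+\Div(A\nabla\vp)=g\ \text{ in }Q,\qquad\vp(T)=\vp_T\in L^2(\Om),
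\end{equation}
with $f,g\in L^2(Q)$. The boundary condition is the Dirichlet condition if $\al<1$ and
the zero flux condition if $\al\ge1$.

Guo, Yang and Zhong \cite{GYZ} approximate such equations on interior domains. For
$N=1$ and $w=x^\al$, $\al<1$, they deduce a Carleman estimate with time factor
$[t(T-t)]^{-4}$ \cite[Theorem 4.2]{GYZ}, and they leave higher dimensions to future
work. For the operator $\Div(x_2^\al\nabla)$ on a square, null controllability holds
if $\al<1$ \cite{YGZ}. It fails for small $T$ if $\al=1$, and for all $T$ if $\al>1$
\cite{YGSZ}, as for the Grushin equation \cite{BCG}.

The closest result is that of Liu and Wu \cite{LW}. They prove the spectral inequality
\begin{equation}\label{SI}
\|u\|_{L^2(\Om)}\le Ce^{C\la^\theta}\|u\|_{L^2(\om)},
\end{equation}
for sums $u$ of eigenfunctions with eigenvalues at most $\la$, with
$\theta=1/(2-\al)$. They allow any dimension, Lipschitz $A/w$ and measurable $\om$.
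For $\al<1$ this corresponds to the control cost $\exp(CT^{-1/(1-\al)})$. They also
show that their exponent is attained by symmetric coefficients on balls.

Thus $1/(2-\al)$ is the exponent of the worst coefficients. In this paper we find the
exponent of the best coefficients, and we show that it is approached arbitrarily near
every smooth coefficient. Put
\[
\theta_*=\max\Big\{\frac12,\frac{N-1}{N(2-\al)}\Big\},\qquad
k_*=\frac{\theta_*}{1-\theta_*}=\max\Big\{1,\frac{N-1}{N+1-N\al}\Big\}.
\]
\begin{itemize}
\item Let $A^0$ be smooth, $\theta\in(\theta_*,1)$ and $k=\theta/(1-\theta)$. We
construct a random function $q$, arbitrarily small in any given $C^r$ norm, such that
almost surely $A=e^qA^0$ has the following properties for every $\om$. It satisfies
\eqref{SI} (Theorem \ref{T2}). It satisfies a Carleman-type estimate with time factor
$[t(T-t)]^{-k}$ (Theorem \ref{T3}). The system \eqref{E1} is null controllable with
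cost $C\exp(CT^{-k})$ (Corollary \ref{C1}).
\item If $\overline\om\subset\Om$, no matrix satisfying \eqref{A} admits
$\theta<\theta_*$ or $k<k_*$ (Theorem \ref{T4}).
\end{itemize}
Note that $\theta_*<1/(2-\al)$ for all $N$ and $\al$. The weight $d^\al$ lies in the
Muckenhoupt class $A_{1+2/N}$ used in \cite{GYZ} exactly when $\al<2/N$. In that
range $\theta_*=1/2$ and $k_*=1$, which are the exponents of the nondegenerate heat
equation.

As in \cite{GYZ,LW}, Carleman estimates are used only on interior domains. Our
interior domains leave out a layer so thick that it may contain almost all the mass of
an eigenfunction. The main point is that the random factor forces a polynomially small
part of this mass out of the layer (Theorem \ref{T1}). That roughness mixes tangential
frequencies is familiar in physics \cite{FS}. The reduction to quasimodes is in the
spirit of resolvent conditions for observability \cite{DM}. Other tools are credited
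where they are used.

Section \ref{S2} introduces the spaces and the random weights. Section \ref{S3}
proves \eqref{SI}. Section \ref{S4} contains the parabolic results and their
optimality, and Section \ref{S5} states what remains open.

\section{Solution spaces}\label{S2}

\subsection{Degenerate operator}

We write $\|\cdot\|$ for $L^2$ norms and $\|\cdot\|_O$ for the norm of $L^2(O)$. Let
$H_0^1(\Om;w)$ be the closure of $C_0^\infty(\Om)$ for the norm
$(\|u\|^2+\int w|\nabla u|^2)^{1/2}$. Let $L\ge0$ be the self-adjoint operator of the
form $\int A\nabla u\cdot\nabla u$ on this space, and let $E_\la$ be the range of
$1_{[0,\la]}(L)$. Solutions of \eqref{E1} and \eqref{E2} are given by Duhamel's
formula. Since $\al<3/2$, integration along normals gives
\begin{equation}\label{H}
\|u\|_{\{d<t\}}^2\le Ct^{1/2}\big(\|u\|^2+\|L^{1/2}u\|^2\big).
\end{equation}
In particular, $L$ has compact resolvent.

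Until Section \ref{S42}, $A=e^qA^0$ with $A^0$ smooth. Put $Y=\pt\Om$ and $n=N-1$. Let
$(x,y)\in[0,x_0)\times Y$ be boundary normal coordinates for the metric
$\mathsf c\,w(A^0)^{-1}$. Here $\mathsf c>0$ is smooth and
$\mathsf c^{\,2-\al}(w^{-1}A^0\nabla d\cdot\nabla d)^\al=1$ on $Y$, so that
$\mathsf c\,w/x^\al=1$ on $Y$. Write Lebesgue measure as $\rho\,dx\,dy$, with a smooth
density $dy$ on $Y$ and $\rho=1$ at $x=0$. Then
\begin{equation}\label{NF}
\rho Lu=-\pt_x(x^\al Wu_x)-x^\al\Div(WG\nabla u),\qquad W=e^qW_0,
\end{equation}
where $W_0,G$ are smooth, and $W_0=1$, $G=I$ at $x=0$. In these coordinates $\nabla$
is the gradient on $Y$ and $\Div$ is the divergence for $dy$. We put
$\Om_t=\Om\setminus\{x\le t\}$ and $B=-\Div\nabla$. The eigenvalues of $B$ are denoted
by $\kappa^2$.

\subsection{Random weights}

Fix $\theta\in(\theta_*,1)$, and then $\vartheta$ with
$\theta_*<\vartheta<\min\{\theta,1/(2-\al)\}$. Let $\beta=1/\al-1/2$. For a large
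energy $\mu$, define
\[
m=\mu^\vartheta,\qquad K=\mu^{1/(2-\al)},\qquad\sigma=\mu/m,\qquad R=(K/m)^{2\beta}.
\]
We have $R/m=(\mu/m^2)^{1/\al}$. Hence the condition $\vartheta>\theta_*$ says exactly
that
\begin{equation}\label{key}
\max\{R/m,\ K^n/m^{n+1}\}=\mu^{-c_*}\quad\text{with }c_*>0.
\end{equation}
Put
\[
K_+=K\mu^\e,\qquad\delta=\delta(\mu)=(\mu^{1-2\e}/m^2)^{1/\al},
\]
where $\e>0$ is so small that $(n+6)\e<c_*/2$,
$\vartheta+6\e<\min\{\theta,1/(2-\al)\}$ and $K_+\le m^2$. The last condition can be
met because $2\theta_*\ge1/(2-\al)$. Then
\begin{equation}\label{par}
\mu^{-2}\le K^{-1}\le\delta=o(1),\qquad
\delta^{\al/2}\sqrt\mu=\mu^{-\e}\sigma,\qquad\sigma=o(\sqrt\mu).
\end{equation}
Set $\Lambda=(1+B/m^2)^{1/2}$ and $|g|_l=\|\Lambda^lg\|_{L^2(Y)}$. For $l\ge0$ this norm
is equivalent to $\|g\|_{L^2}+m^{-l}\|g\|_{H^l}$. So classical operators of order zero
are bounded in every norm $|\cdot|_l$, $l\in\R$, uniformly in $m$.

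Fix $r\ge3$. We choose three large numbers in the following order: an integer $p$,
then $s>n+p(r+2)$ with $s-\beta$ an even integer, then an integer $r_0$. The further
lower bounds on them appear in the proof of Theorem \ref{T1}. In exponents, $C_0$ and
$c_0>0$ depend only on $N,\al$, while $C_p$ may also depend on $p$. Multiplicative
constants may depend on all these choices, but not on $\mu$.

Take compactly supported orthonormal wavelets of class $C^{r_0+6}$ in finitely many
charts of $Y$, and multiply them by a subordinate partition of unity. This gives
functions $\psi_\gamma$ with levels $j=j(\gamma)\ge0$. Their supports have diameter
$O(2^{-j})$ and bounded overlap on each level, and
$|\pt^i\psi_\gamma|\le C2^{j(n/2+i)}$ for $i\le r_0+6$. The wavelet characterization of
$H^l$ \cite{Meyer} and duality give, uniformly in $m$,
\begin{equation}\label{wav}
|g|_{-l}^2\asymp\sum_\gamma(1+2^j/m)^{-2l}|\langle g,\psi_\gamma\rangle|^2,\qquad0\le l\le r_0.
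\end{equation}

Let $\iota=0$ if $\al<1$ and $\iota=1$ if $\al\ge1$. Choose $b\in C_0^\infty(1,2)$ with
$\int b(t)t^{2\iota-\al}dt=1$, and put $x_j=2^{-pj}$ for $j\ge1$. Let $\xi_\gamma$ be
independent random variables, uniform on $[-1,1]$. Define
\begin{equation}\label{q}
q=\sum_{j\ge j_0}q_j,\qquad
q_j(x,y)=2^{-js}x_j^{\al-1-2\iota}\,b(x/x_j)\sum_{j(\gamma)=j}\xi_\gamma\psi_\gamma(y).
\end{equation}
We have $\|q_j\|_{C^i}\le C2^{j(n/2+p(i+2)-s)}$ for $i\le r$. Hence, for $j_0$ large,
every realization of $q$ is as small as we wish in $C^r(\overline\Om)$, and is
supported as close to $\pt\Om$ as we wish.

\section{Approximation}\label{S3}

We first propagate smallness from $\om$ to the interior domain $\Om_{\delta/2}$. We
then show that the remaining layer supports no accurate quasimode.

\subsection{Interior domains}

For $u\in E_\la$ with $\|u\|=1$, put $U(\zeta)=\cosh(\zeta\sqrt L)u$. The first lemma
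holds for every $A$ satisfying \eqref{A}.

\begin{lemma}\label{L1}
Fix an open set $O\subset\Om$, an open interval $I\subset(-2,2)$ and
$1/2<\theta_1<\theta_2$. If $\|U\|_{I\times O}\le e^{-c\la^{\theta_2}}$ and $\la$ is
large, then $\|L^iu\|_O\le e^{-c'\la^{\theta_2}}$ for $0\le i\le\la^{\theta_1}$.
\end{lemma}

\begin{proof}
Take a primitive of $U$ that vanishes at a point of $I$. It is an entire
$L^2(O)$-valued function, bounded by $2e^{-c\la^{\theta_2}}$ on $I$ and by
$Ce^{4\sqrt\la}$ for $|\zeta|\le4$. By the two-constants theorem it is bounded by
$e^{-2c'\la^{\theta_2}}$ for $|\zeta|\le1$. Cauchy's inequality gives
$\|L^iu\|_O\le(2i+1)!\,e^{-2c'\la^{\theta_2}}$.
\end{proof}

\begin{lemma}\label{L2}
Let $u\in E_\la$, $\|u\|=1$, $\|u\|_\om\le e^{-\la^\theta}$ and $\delta=\delta(\la)$.
Then
\[
\|\cos(t\sqrt L)u\|_{\Om_{\delta/2}}=O(\la^{-\infty})\quad\text{uniformly for }
|t|\le\la^{\vartheta+2\e-1/2}.
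\]
\end{lemma}

\begin{proof}
{\it Step 1: A fixed interior domain.} The function $Z=\int_0^\zeta U$ solves
$(\pt_\zeta^2-L)Z=0$, with $Z(0)=0$ and $\pt_\zeta Z(0)=u$. We use the interpolation
inequality for the elliptic Cauchy problem (\cite{LR}; see \cite{ARRV} for Lipschitz
coefficients). For $O\Subset\Om$ it provides $O'\Subset\Om$ and $c\in(0,1)$ with
\[
\|Z\|_{H^1((1,2)\times O)}\le C\|u\|_\om^c\big(\|u\|_\om+\|Z\|_{H^1((0,3)\times O')}\big)^{1-c}.
\]
So Lemma \ref{L1} applies with $\theta_2=\theta$. Put $D=\la^{\vartheta+5\e}$. Cutting
the Taylor series of $U$ after $D$ terms, we get
\begin{equation}\label{int}
\|U(\zeta)\|_O\le e^{-D}\quad\text{for complex }|\zeta|\le D/(10\sqrt\la).
\end{equation}

{\it Step 2: A Carleman estimate.} The following weight is a simplified form of the one
in \cite[Section 3]{LW}. With $\varkappa=1-\al/2$ and $\gamma_0=(1+\e)/\varkappa>1$, let
\[
\Phi=x^{1+\e}-2\ell^{-\gamma_0}(\zeta^2+x^{2\varkappa})^{\gamma_0/2},\qquad
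P=x^{-\al}(\rho/W)(\pt_\zeta^2-L).
\]
We claim that, for $\ell$ and $C_1$ large and $x_0$ small,
\begin{equation}\label{EC}
\|e^{\tau\Phi}Z\|\le C\|e^{\tau\Phi}PZ\|
\end{equation}
for every $Z\in H^2$ compactly supported in
$\{x<x_0,\ \tau x^{1+\e}>C_1,\ |\zeta|<2\ell x^\varkappa\}$.

Near a point of this set with $x=h$, divide $(x,y,\zeta)$ by $(h,h,h^\varkappa)$. On
the resulting unit cube, $h^2P$ has bounded lower order coefficients. Its principal
coefficients are $O(h)$-close in $C^2$ to those of
$\pt_x^2+\Delta_y+x^{-\al}\pt_\zeta^2$. Up to an additive constant, $\tau\Phi$ becomes
$\tau_h(\phi+O_{C^4}(1/\ell))$, where $\phi=x^{1+\e}$ and $\tau_h=\tau h^{1+\e}$. For
the limiting operator and weight, the real and imaginary parts of the conjugated
symbol have the Poisson bracket
\[
\{\xi^2+|\eta|^2+x^{-\al}\varsigma^2-\phi'^2,\,2\phi'\xi\}
=4\phi''(\xi^2+\phi'^2)+2\al\phi'x^{-\al-1}\varsigma^2\ge c>0 .
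\]
Thus H\"ormander's subellipticity condition holds uniformly in the cube. His estimate
\cite[Theorem 8.3.1]{Hor} gives, in the rescaled variables,
\[
\tau_h^3\|e^{\tau\Phi}Z\|^2+\tau_h\|e^{\tau\Phi}\nabla_{x,y,\zeta}Z\|^2\le C\|e^{\tau\Phi}h^2PZ\|^2
\]
for $Z$ supported in the cube. Multiply by $h^{-4}$ and sum over a partition of unity
adapted to the cubes. The commutators are absorbed because $\tau_h$ is large. This
proves \eqref{EC}.

{\it Step 3: Propagation.} Take $\tau=\la^{\vartheta+4\e}$. By \eqref{par},
\[
c\le\sqrt\la\,x^\varkappa\le C\la^{-\e}\tau x^{1+\e}\qquad(x\ge\delta/8).
\]
Let $V(\zeta)=\cosh(\zeta\sqrt L)\cos(t\sqrt L)u=\frac12(U(\zeta+it)+U(\zeta-it))$. Its
energy norm is at most $C\sqrt\la\,e^{\sqrt\la|\zeta|}$. Apply \eqref{EC} to $V$ times a
cutoff which is supported in $\{\delta/8<x<x_0,\ |\zeta|<2\ell x^\varkappa\}$ and
equals $1$ on $\{\delta/4\le x\le x_0/2,\ |\zeta|\le\ell x^\varkappa\}$.

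Put $\Gamma=\tau(\delta/2)^{1+\e}\ge c\la^\e$. Up to powers of $\la$, the commutator
contributes three terms.
\begin{itemize}
\item The region $x\ge x_0/2$ gives $e^{\tau-D}$, by \eqref{int} and Caccioppoli's
inequality.
\item The region $|\zeta|\ge\ell x^\varkappa$ gives $O(1)$ on each dyadic range of $x$,
since $\Phi\le-x^{1+\e}$ there.
\item The region $x\le\delta/4$ gives $e^{(1/2+o(1))\Gamma}$.
\end{itemize}
On the other hand, $\tau\Phi\ge3\Gamma/4$ if $x\ge\delta/2$ and
$|\zeta|\le(\delta/2)^\varkappa$. Together with \eqref{int}, this bounds the $L^2$ norm of
$V$ on $\{|\zeta|\le(\delta/2)^\varkappa\}\times\Om_{\delta/2}$ by $e^{-c\la^\e}$.
Finally, $\|V(\zeta)-V(0)\|\le C\la\zeta^2$ for $|\zeta|\le\la^{-1/2}$. We conclude by
averaging over $|\zeta|\le\la^{-i}$, with $i$ arbitrarily large.
\end{proof}

\subsection{Boundary layer}

Split $q=q^\flat+q^\sharp$, where $q^\flat$ contains the levels $2^j<m$. Let
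$\bar x=2x_{j_1}\asymp m^{-p}$, where $j_1$ is the first level with $2^{j_1}\ge m$. Then
$q=q^\sharp$ for $x\le\bar x$, $q=q^\flat$ for $x\ge\bar x$, and
$\|q^\sharp\|_{C^1}\le C\mu^{C_p}m^{-s}$. The derivatives of $q^\flat$ of order at most
$3$ remain bounded after $r_0+3$ applications of $m^{-1}\pt_y$. So they are bounded
multipliers in $|\cdot|_l$ for $|l|\le r_0+3$.

In this subsection norms are taken with respect to $dx\,dy$. Put
\begin{gather*}
a=\rho e^{-q^\flat}/W_0=1+O(x),\qquad B_G=-\Div G\nabla,\qquad \Pi=\mu^{-1}x^\al B,\\
\cP=-\pt_xx^\al\pt_x+x^\al B_G-\mu a,\qquad[z]^2=\|z\|^2+\sigma^{-2}\|\cP z\|^2 .
\end{gather*}
Let $\cZ$ be the space of $z\in H_0^1(\Om;w)$ supported in $\{x\le2\delta\}$ with
$Bz,\cP z\in L^2$. We also use the variable $t=Kx$, and a prime denotes $\pt_t$. Then
\begin{equation}\label{ode}
(t^\al z')'=(\cB-1)z-\mu^{-1}\cP z,\qquad\cB=\mu^{-1}x^\al B_G+1-a .
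\end{equation}

\begin{lemma}\label{L3}
For $z\in\cZ$,
\begin{equation}\label{max}
\|\pt_x(x^\al z_x)\|+\|x^\al Bz\|+\sqrt\mu\,\|x^{\al/2}\nabla_{x,y}z\|
+m\|x^\al\nabla_{x,y}z\|\le C(\mu\|z\|+\|\cP z\|).
\end{equation}
\end{lemma}

\begin{proof}
Let $H_\kappa$ be the Friedrichs realization of $-\pt_xx^\al\pt_x+\kappa^2x^\al$ on
$(0,\infty)$. The operator $H_1$ has compact resolvent and trivial kernel, so
$H_1\ge c>0$. Testing $H_1v$ against $(1+x)^\al v$ gives $\|x^\al v\|\le C\|H_1v\|$ for
$v$ of bounded support. By scaling,
\begin{equation}\label{Hk}
H_\kappa\ge c\kappa^{2-\al},\qquad\|\kappa^2x^\al v\|\le C\|H_\kappa v\|.
\end{equation}
Expand $z$ in eigenfunctions of $B$, and absorb
$\|x^\al(B_G-B)z\|\le C\delta\|x^\al(1+B)z\|$. This bounds the first two terms. The third
is bounded by the energy identity, and the fourth then by \eqref{par}.
\end{proof}

In particular, $x^\al z_x$ is continuous up to $x=0$ with values in $L^2(Y)$. If
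$\al<1$, then $z(0)=0$, and we put $\tr z=K^{\al-1}(x^\al z_x)(0)$. If $\al\ge1$, finite
energy forces $(x^\al z_x)(0)=0$, and we put $\tr z=z(0)$. Integration gives
$|z(x)|_0+|x^\al z_x|_0\le C\mu[z]$, and
\begin{equation}\label{tr}
\begin{aligned}
|x^\al z_x-K^{1-\al}\tr z|_0&\le C\mu x^{1/2}[z],&|z|_0&\le C\mu x^{1-\al}[z]&&(\al<1),\\
|x^\al z_x|_0&\le C\mu x^{1/2}[z],&|z-\tr z|_0&\le C\mu x^{3/2-\al}[z]&&(\al\ge1).
\end{aligned}
\end{equation}
The next lemma bounds the trace from below.

\begin{lemma}\label{L4}
For $z\in\cZ$,
\begin{gather}
\langle\Pi z,z\rangle=(1-\al/2)\|z\|^2+o(1)[z]^2,\label{vir}\\
\big\langle\min\{t^{\al-1},t^{\al/2-1}\}\Pi z,z\big\rangle\le CK^{-1}|\tr z|_0^2+Cm^{-1}[z]^2.\label{rel}
\end{gather}
\end{lemma}

\begin{proof}
Integration by parts gives, up to errors $O(\delta\mu)[z]^2$,
\begin{align*}
\langle\cP z,2xz_x+z\rangle&=(2-\al)\|x^{\al/2}z_x\|^2-\al\mu\langle\Pi z,z\rangle,\\
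\langle\cP z,z\rangle&=\|x^{\al/2}z_x\|^2+\mu\langle\Pi z,z\rangle-\mu\|z\|^2 .
\end{align*}
The boundary terms vanish along a sequence $x\to0$, by \eqref{tr} and $Bz\in L^2$. The
left sides are $O(\sigma\sqrt\mu)[z]^2=o(\mu)[z]^2$. This proves \eqref{vir}.

For \eqref{rel} we use an invariant of Ermakov--Lewis type. Let
$\nu=|1-\al|/(2-\al)<1$ and $\varrho=2t^{1-\al/2}/(2-\al)$. The functions
\[
h_1=t^{(1-\al)/2}J_\nu(\varrho),\qquad h_2=t^{(1-\al)/2}Y_\nu(\varrho)
\]
solve $(t^\al h')'+h=0$ and belong to $L^2(0,1)$. Put $S=h_1^2+h_2^2$. Then $S\ge c$ on
$(0,1)$, and $S\asymp t^{-\al/2}$ on $(1,\infty)$.

Nicholson's formula \cite[\S13.73]{Watson} reads
\[
(J_\nu^2+Y_\nu^2)(\varrho)=\frac8{\pi^2}\int_0^\infty K_0(2\varrho\sinh v)\cosh(2\nu v)\,dv.
\]
It shows that $J_\nu^2+Y_\nu^2$ decreases. If $2\nu\le i\in\{1,2\}$, the function
$\cosh(2\nu v)/(\sinh^{i-1}v\cosh v)$ is nonincreasing. Taking $\varrho\sinh v$ as the
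variable of integration, we see that $\varrho^i(J_\nu^2+Y_\nu^2)$ is then
nondecreasing. We use $i=1$ if $\al\le1$ and $i=2$ if $\al>1$. It follows that
\[
|S'|\le CS/t,\qquad(t^\al S)'\ge c\,t^{\al-1}S .
\]

Let $\mathcal W_i=t^\al(h_iz'-h_i'z)$ and
$I(t)=|\mathcal W_1|_0^2+|\mathcal W_2|_0^2-t^\al S\langle\cB z,z\rangle_Y$. By \eqref{ode},
\[
-I'=S^{-1}\big\langle(t^\al S^2\cB)'z,z\big\rangle_Y
+2\mu^{-1}\big\langle\cP z,h_1\mathcal W_1+h_2\mathcal W_2\big\rangle_Y .
\]
The function $I$ vanishes for large $t$, and $\liminf_{t\to0}I\le C|\tr z|_0^2$ by
\eqref{tr}. We integrate the identity, with $dt=K\,dx$.

The part $\mu^{-1}x^\al B_G$ of $\cB$ contributes at least
$c\,t^{\al-1}S\langle\Pi z,z\rangle_Y$, because $G'=O(1/K)=o(1/t)$. The part $1-a$
contributes $O(t^\al S/K)|z|_0^2=O(1/m)|z|_0^2$, by \eqref{par}.

It remains to bound the last term. For $t\ge1$,
\[
|h_1\mathcal W_1+h_2\mathcal W_2|_0=t^\al|Sz'-S'z/2|_0\le C(t^{\al/2}|z'|_0+|z|_0).
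\]
For $t\le1$, the identity $\mathcal W_i'=h_i((t^\al z')'+z)$ and \eqref{max} give
$|\mathcal W_i|_0\le CK^{1/2}[z]$. So the integral of the last term is $O(K/m)[z]^2$, and
\eqref{rel} follows.
\end{proof}

We next show that the trace cannot concentrate. A \emph{bump of frequency $\kappa$} is
a function $\psi$ on $Y$, supported in a ball of radius $C/\kappa$, with
$|\pt^i\psi|\le C\kappa^{n/2+i}$ for $i\le3$.

\begin{lemma}\label{L5}
If $z\in\cZ$ and $\psi$ is a bump of frequency $\kappa\in[m,K_+]$, then
\[
|\langle\tr z,\psi\rangle|^2\le C\mu^{4\e}Km^{-1}[z]^2 .
\]
\end{lemma}

\begin{proof}
{\it Step 1: Reduction.} Use coordinates $X=(x,y)$ centred at the bump. Multiply $z$ by
a cutoff in $y$ of small fixed radius. By \eqref{max}, this increases $[z]$ by at most
a constant factor. On the support of $z$,
\[
a^{-1}\cP=\mu(\cL-1)+O(x^\al)\nabla_X,\qquad\cL=-\mu^{-1}\Div_X(x^\al\widetilde G\nabla_X).
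\]
Extend $\widetilde G$ to the half-space, equal to $\widetilde G(0)$ outside a small ball,
so that $X\cdot\nabla_X\widetilde G$ and $(X\cdot\nabla_X)^2\widetilde G$ are small.
Take the Friedrichs realization of $\cL$. By \eqref{max}, $\|(\cL-1)z\|\le C[z]/m$.

Let $h_0(t)$ be smooth on $(0,\infty)$ with bounded support. Near $0$, let it equal $1$
if $\al<1$, and a primitive of $t^{-\al}$ if $\al\ge1$. Green's formula and \eqref{ode}
give
\[
\pm K^{-1}\langle\tr z,\psi\rangle=\langle z,\Psi\rangle-\mu^{-1}\langle\cP z,h_0\psi\rangle,
\qquad\Psi=h_0(\cB-1)\psi-(t^\al h_0')'\psi .
\]
The second term on the right is $O(K^{-1/2}m^{-1})[z]$. We absorb the smooth density of
$dy$ into $\Psi$. With $\mathcal D=X\cdot\nabla_X+N/2$, we have
$\Xi:=\|\Psi\|+\|\mathcal D\Psi\|\le C\mu^{2\e}K^{-1/2}$. So it suffices to prove
$|\langle z,\Psi\rangle|\le Cm^{-1/2}\,\Xi\,[z]$.

{\it Step 2: Mourre's differential inequality} \cite{Mourre}. The dilations
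$e^{v\mathcal D}$ preserve the form domain of $\cL$. Conjugation by them replaces
$\widetilde G(X)$ by $e^{(2-\al)v}\widetilde G(e^{-v}X)$. Let $\cL_1,\cL_2$ be the first
two derivatives of the conjugated form at $v=0$. Then $\cL_1\asymp\cL$ and
$\pm\cL_2\le C\cL$. For $0\le\eta\le1$ put
\[
\Psi_\eta=(\cL-i\eta\cL_1-1-i/m)^{-1}\Psi,\qquad F(\eta)=\langle\Psi_\eta,\Psi\rangle .
\]
Pair the equation for $\Psi_\eta$ with $\Psi_\eta$, and take imaginary and real parts:
\[
m^{-1}\|\Psi_\eta\|^2\le|F|,\qquad\|\Psi_\eta\|^2+\|\cL^{1/2}\Psi_\eta\|^2\le C|F|/\eta .
\]
In particular $|F(1)|\le C\,\Xi^2$. In
$dF/d\eta=i\langle\cL_1\Psi_\eta,\overline{\Psi_\eta}\rangle$, write
$\cL_1=[\cL-i\eta\cL_1,\mathcal D]+i\eta\cL_2$. Differentiating the conjugated resolvent at
$v=0$ moves $\mathcal D$ onto $\Psi$, and we obtain
\[
|dF/d\eta|\le C\,\Xi\sqrt{|F|/\eta}+C|F| .
\]
Gronwall's lemma for $\sqrt{|F|}$ gives $|F(0)|\le C\,\Xi^2$. Hence
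$\|\Psi_0\|\le Cm^{1/2}\,\Xi$, and
$|\langle z,\Psi\rangle|\le\|(\cL-1+i/m)z\|\,\|\Psi_0\|\le Cm^{-1/2}\,\Xi\,[z]$.
\end{proof}

Choose $O(m^n)$ smooth functions $\chi_i$ on $Y$ with $\sum\chi_i^2=1$ and
$|\pt^l\chi_i|\le C_lm^l$, supported in balls of radius $1/m$ with bounded overlap. By
Leibniz' rule, interpolation and duality,
\begin{equation}\label{loc}
\sum_i|\chi_ig|_l^2\asymp|g|_l^2,\qquad\sum_i|\nabla\chi_i\cdot\nabla g|_{l-1}^2\le Cm^4|g|_l^2
\qquad(l\in\R).
\end{equation}
Define the random functionals
\[
r_i(g)=\langle\chi_ig,\mathsf b\rangle,\qquad
\tilde r_i(g)=\mu^{-2}\langle\nabla\chi_i\cdot\nabla g,\mathsf b\rangle,\qquad
\mathsf b=\sum_{m\le2^j\le K_+}\xi_\gamma(2^j/m)^{-s}\psi_\gamma .
\]

\begin{lemma}\label{L6}
For $z\in\cZ$, put $g=\Lambda^{s-\beta}\tr z$ and
$\|z\|_*^2=|g|_{-s}^2+\mu^{-\e}KR^{-1}[z]^2$. Almost surely, for all large integers
$\mu$ and all $z\in\cZ$,
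\[
\sum_i|r_i(g)|^2\ge c|g|_{-s}^2-C|g|_{-r_0}^2-C(m/K_+)^{2s-4}|g|_{-2}^2-o(1)\|z\|_*^2 .
\]
If $\al=1$, then also $\sum_i|\tilde r_i(g)|^2\le o(1)\|z\|_*^2$.
\end{lemma}

\begin{proof}
We condition on $q^\flat$, which fixes $(\cZ,\|\cdot\|_*)$ and is independent of
$\mathsf b$. By \eqref{wav} and \eqref{loc}, $\mathbb E\sum|r_i(g)|^2\le C|g|_{-s}^2$. This
expectation also satisfies the asserted lower bound: the terms with $|g|_{-r_0}$ and
$|g|_{-2}$ account for the missing levels $2^j<m$ and $2^j>K_+$. If $\al=1$, then
$K=\mu$, and
\[
\mathbb E\sum|\tilde r_i(g)|^2\le C(mK_+/\mu^2)^2|g|_{-s}^2=o(1)|g|_{-s}^2.
\]
It remains to show that these quadratic forms are close to their expectations.

Since $s-\beta$ is even, $\Lambda^{s-\beta}$ is a differential operator. Therefore
$(2^j/m)^{\beta-s}\Lambda^{s-\beta}(\chi_i\psi_\gamma)$ is a bump of frequency $2^j$. For
given $i$ and $j$, only $O((2^j/m)^n)$ of these bumps are nonzero. Lemma \ref{L5} and
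\eqref{key} give, for the norm dual to $\|\cdot\|_*$,
\[
\mathbb E\|r_i\|^2\le C\mu^{5\e}\frac Rm\sum_{m\le2^j\le K_+}(2^j/m)^{n-2\beta}\le C\mu^{-c_*/2}.
\]
By the Kahane--Khintchine inequality, $\mathbb E\|r_i\|^{2l}\le C_l\mu^{-lc_*/2}$ for
every $l$. So we may replace $r_i$ by $0$ on the event $\|r_i\|^2>\mu^{-c_*/4}$, with
errors $O(\mu^{-\infty})$ in probability and in expectation.

The indices $i$ split into boundedly many classes, in each of which the $r_i$ are
independent. All $r_i$ lie in a fixed space of dimension $\mathsf d\le C\mu^{C_0}$. We
use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}: independent centred
symmetric matrices with $\|Z_i\|\le v$ and $\|\sum\mathbb EZ_i^2\|\le v$ satisfy
\[
\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge\eta\Big)\le2\mathsf d\,e^{-\eta^2/(4v)}\qquad(0<\eta\le1).
\]
Apply it in each class to $Z_i=r_i\otimes r_i-\mathbb E\,r_i\otimes r_i$, with
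$v=C\mu^{-c_*/4}$ and $\eta=\mu^{-c_*/16}$. For $\al=1$ the same argument applies to
$\tilde r_i$, with $\mu^{-2}\Div(\psi_\gamma\nabla\chi_i)$ in place of
$\chi_i\psi_\gamma$. The failure probabilities are summable over integers $\mu$, and
the Borel--Cantelli lemma concludes the proof.
\end{proof}

\begin{theorem}\label{T1}
Let $J\ge1$ be an integer. Almost surely, the following holds for all large integers
$\mu$. If $u\in D(L)^J$ is supported in $\{x\le2\delta\}$ and $\sT$ is a real
$J\times J$ matrix with $\|\sT\|\le\sigma$, then
\[
\|(L-\mu-\sT)u\|\ge\mu^{-4s}\|u\| .
\]
\end{theorem}

\begin{proof}
Put $\sM=\mu+\sT$. Suppose that $\|u\|=1$ and $\|(L-\sM)u\|<\mu^{-4s}$. Then
$\|x^{\al/2}\nabla_{x,y}u\|\le C\sqrt\mu$. By \eqref{Hk}, half of the mass of $u$ has
tangential frequency $\kappa\le CK$. Hence
\[
\cN:=\|\Lambda^{\beta-s}u\|\ge c(m/K)^{s-\beta}\ge c(m/K)^s .
\]
We call a quantity \emph{negligible} if it is $O(\mu^{C_p-\e s})\cN$. Since
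$K_+\le m^2\le\mu^2$, the numbers $m^{-s}$, $(m/K_+)^s$ and $m^s\mu^{-4s}$ are negligible.
The number $s$ is chosen so that $\e s$ exceeds the finitely many exponents $C_p$ that
occur below.

{\it Step 1: Tangential weights.} By \eqref{NF}, with $W^\flat=W_0e^{q^\flat}$,
\begin{equation}\label{Pu}
\cP u=x^\al\big(\pt_x\log W^\flat\,u_x+G\nabla\log W^\flat\cdot\nabla u\big)+a\sT u+\mathsf e .
\end{equation}
Here $\|\mathsf e\|\le C\mu^{C_p}m^{-s}$ is negligible, and
$\|\mathsf e\|_{\{x>\bar x\}}\le C\mu^{-4s}$.

Let $\mathcal T$ be $a$ or $B_G(1+B)^{-1}$. Then
$|[\Lambda^2,\mathcal T]g|_l\le Cm^{-1}|g|_{l+1}$ for $|l|\le r_0+2$. It follows that
\[
\|\Lambda^{-l}\mathcal T\Lambda^l-\mathcal T\|_{L^2\to L^2}\le C/m\qquad(0\le l\le r_0).
\]
Indeed, for $0<l<2$ insert $\Lambda^{-l}=c_l\int_0^\infty v^{-l/2}(v+\Lambda^2)^{-1}dv$. The
resulting integrand has norm at most $Cm^{-1}v^{-l/2}(1+v)^{(l-3)/2}$. Larger $l$ follow
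by telescoping in steps of $2$.

Therefore, for $2\le l\le r_0$, the function $z_l=\Lambda^{-l}u$ belongs to $\cZ^J$, and for
a.e.\ $x$,
\begin{equation}\label{Pz}
|\cP z_l|_0\le C\big(\sigma|z_l|_0+x^\al|\nabla_{x,y}z_l|_0+m^{-1}x^\al|Bz_l|_0+|\mathsf e|_0\big).
\end{equation}
By \eqref{max}, $[z_l]\le C\|z_l\|+C\|\mathsf e\|$. Define $f=\Lambda^l\tr z_l$, which does not
depend on $l$. We have shown that
\[
[z_s]+[z_{s-\beta}]\le C\cN,\qquad|f|_{-2}+\sup_x|u(x)|_{-2}\le C\mu .
\]

{\it Step 2: The trace is large.} Expand $z_{s-\beta}$ in eigenfunctions of $B$, and
regard its squared modulus as a measure in $(x,\kappa)$. This measure has mass
$\cN^2$. By \eqref{vir} and \eqref{max}, the function
$\Pi=x^\al\kappa^2/\mu=t^\al\kappa^2/K^2$ has first moment at least $c\cN^2$ and second
moment at most $C\cN^2$. The set $\{\kappa>K_+\}$ has mass $o(\cN^2)$. So a set of the
form $\{c\le\Pi\le C,\ \kappa\le K_+\}$ has mass at least $c\cN^2$.

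On that set $\kappa\ge m$, because $x\le2\delta$. Also $t^{\al/2}\asymp K/\kappa$, so
\[
\min\{t^{\al-1},t^{\al/2-1}\}\ge c\mu^{-\e}(\kappa/K)^{2\beta}=c\mu^{-\e}R^{-1}(\kappa/m)^{2\beta}.
\]
Apply \eqref{rel} to $z_s$. Its last term is absorbed by \eqref{key}, and we obtain
\begin{equation}\label{big}
|f|_{-s}^2\ge c\mu^{-\e}KR^{-1}\cN^2\ge\cN^2 .
\end{equation}

{\it Step 3: Low frequencies are absent at $x=\bar x$.} Let $z=z_{r_0}$. Splitting the
frequencies at $\kappa=m\mu^{\e/2}$, and taking $r_0$ large, we get
$x^\al|Bz|_0\le C\mu^{1-\e}|z|_0+\mu^{-5s}$ for all $x$. Hence
\[
E(x)=|x^\al z_x|_0^2+\big\langle x^\al(\mu a-x^\al B_G)z,z\big\rangle_Y+\mu^{-8s}
\]
is comparable to $|x^\al z_x|_0^2+\mu x^\al|z|_0^2+\mu^{-8s}$. Moreover,
\[
\pt_xE=\big\langle\pt_x[x^\al(\mu a-x^\al B_G)]z,z\big\rangle_Y-2\langle\cP z,x^\al z_x\rangle_Y .
\]
The first term is at least $-Cx^{\al-1}\mu^{-10s}$. By \eqref{Pz} and
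$\sigma\le\sqrt\mu$,
\[
\pt_xE\ge-C(x^{-\al/2}+x^{\al-1})E-C|\mathsf e|_0^2 .
\]
Gronwall's lemma from $x=2\delta$ down to $x=\bar x$ yields
\begin{equation}\label{cau}
|u(\bar x)|_{-r_0}+|u_x(\bar x)|_{-r_0}\le C\mu^{C_p-4s}.
\end{equation}

{\it Step 4: Expansion near $Y$.} For $K_+^{-p}\le x\le\bar x$ we claim that
\begin{equation}\label{exp}
|x^\al u_x-x^\iota\mathsf Ff|_{-s-2}\le C\mu^{C_0}x^{\iota+c_0}\cN,\qquad
\mathsf F=\begin{cases}K^{1-\al}&(\al<1),\\-\sM&(\al\ge1).\end{cases}
\end{equation}
For $\al<1$ this is \eqref{tr}. For $\al\ge1$, integrate \eqref{Pu} over $(0,x)$. By
\eqref{tr}, the term $a\sM u$ gives $x\sM f$, up to $C\mu^{C_0}x^{5/2-\al}\cN$. The terms
with a factor $x^\al$ give at most $C\mu^{C_0}x^{3/2}\cN$. Finally,
$x^{1/2}\|\mathsf e\|\le x^2\cN$, since $\|\mathsf e\|$ is negligible.

Evaluating \eqref{exp} at $\bar x$ and using \eqref{cau}, we get, for $p$ large,
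\begin{equation}\label{low}
|f|_{-r_0}=o(\cN).
\end{equation}

{\it Step 5: Green's formula.} Fix an index $i$ and a unit vector $\mathbf v\in\R^J$.
Let $\phi_0=\chi_i\mathbf v$ if $\al\ge1$, and
$\phi_0=\chi_i\mathbf v\int_0^x(x^\al W_0)^{-1}$ if $\al<1$. Define the Volterra operator
\[
\mathcal V\phi=-\int_0^x\frac1{x^\al W_0}\int_0^x\big(\rho\,\sM^*\phi+x^\al\Div(W_0G\nabla\phi)\big).
\]
Each application of $\mathcal V$ gains a factor $C\mu^2x^{2-\al}$, in the sup norm of all
derivatives $(m^{-1}\pt_y)^l$. For $p$ large this factor is at most $C/\mu$ on
$(0,\bar x)$. So a finite sum $\phi=\sum_l\mathcal V^l\phi_0$ solves $(L^0-\sM^*)\phi=O(\mu^{-4s})$
there, where $L^0$ is the expression \eqref{NF} with $q=0$. In the same norms,
\begin{equation}\label{phi}
x^\al\phi_x=x^\iota\chi_i(-\sM^*)^\iota\mathbf v+O(\mu^{C_0}x^{\iota+c_0}).
\end{equation}

On $(0,\bar x)\times Y$, test the equation for $u$ with $\phi$, test the equation for
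$\phi$ with $u$, and subtract. There are no terms at $x=0$, since there either both
functions or both fluxes vanish. The terms at $\bar x$ are bounded by \eqref{cau}.
Hence
\[
m^s\int_0^{\bar x}\!\!\int_Y(e^{q^\sharp}-1)\,x^\al W_0\,(u_x\cdot\phi_x+G\nabla u\cdot\nabla\phi)
\]
is negligible. Replacing $e^{q^\sharp}-1$ by $\sum_{m\le2^j\le K_+}q_j$ changes it by at
most $C\mu^{C_p}m^s(m^{-2s}+K_+^{-s})$, which is negligible too.

Now insert \eqref{exp} and \eqref{phi}. By the normalization of $b$, the normal
derivatives give the main term $K^{1-\al}r_i(f)\cdot\mathbf v$ if $\al<1$, and
$r_i(\sM^2f)\cdot\mathbf v$ if $\al\ge1$. By \eqref{tr}, the tangential part of the
integrand carries an extra factor $x^2$ if $\al<1$, and $x^{2\al-2}$ if $\al>1$. If
$\al=1$, its main term is $\mu^2\tilde r_i(f)\cdot\mathbf v$.

At a given $x$, every remainder of level $j$ is at most
$Cm^s|q_j(x)|_{s+2}\,\mu^{C_0}x^{2\iota-\al+c_0}\cN$. Since
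$m^s|q_j(x)|_{s+2}\le C2^{j(n/2+2)}x_j^{\al-1-2\iota}$, the remainders sum to at most
\[
C\mu^{C_0}\cN\sum_{2^j\ge m}2^{j(n/2+2-pc_0)}\le C\mu^{-n}\cN
\]
for $p$ large. Note that this choice of $p$ does not depend on $s$.

Put $g=(\sM/\mu)^{2\iota}f$. We have proved that $|r_i(g)|\le C\mu^{-n}\cN$ if $\al\ne1$,
and $|r_i(g)+\tilde r_i(f)|\le C\mu^{-n}\cN$ if $\al=1$.

{\it Step 6: Conclusion.} Apply Lemma \ref{L6} to the components of $z_{s-\beta}$ and of
$(\sM/\mu)^{2\iota}z_{s-\beta}$. By \eqref{big}, their norms $\|\cdot\|_*$ are at most
$C|f|_{-s}$. There are $O(m^n)$ indices $i$, so Step 5 gives
$\sum|r_i(g)|^2=o(|f|_{-s}^2)$. On the other hand, $\sM/\mu=I+o(1)$, the number
$(m/K_+)^{s-2}|f|_{-2}$ is negligible, and \eqref{low} holds. So Lemma \ref{L6} gives
$\sum|r_i(g)|^2\ge c|f|_{-s}^2>0$. This is a contradiction for large $\mu$.
\end{proof}

\subsection{Estimation}

\begin{theorem}\label{T2}
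Let $A^0$ be smooth, $\theta\in(\theta_*,1)$, and $A=e^qA^0$ with $q$ given by
\eqref{q}. Almost surely, for every nonempty open $\om\subset\Om$ there is $C$ such that
\[
\|u\|\le Ce^{\la^\theta}\|u\|_\om\qquad\text{for all }\la\ge0,\ u\in E_\la .
\]
\end{theorem}

\begin{proof}
The spaces $E_\la$ increase, so it suffices to consider large $\la$. Suppose that
$u\in E_\la$, $\|u\|=1$ and $\|u\|_\om\le e^{-\la^\theta}$.

Let $h=\la^{1/2-\vartheta-\e}$, and let $\eta\in C_0^\infty(-1,1)$ equal $1$ on
$[-\frac12,\frac12]$. For some integer $l\ge0$, the function
$v_0=\eta(\sqrt L/h-l)u$ has norm at least $c\la^{-1/2}$. Let $\mu\le\la$ be the integer
part of an eigenvalue present in $v_0$. For fixed $i$, the even function
$\xi\mapsto(\xi^2-\mu)^i\eta(|\xi|/h-l)$ has Fourier transform
$O(\la^i(1+h|t|)^{-\infty})$. Fourier inversion and Lemma \ref{L2} give
\begin{equation}\label{out}
\|(L-\mu)^iv_0\|_{\Om_{\delta(\la)/2}}=O(\la^{-\infty})\|v_0\| .
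\end{equation}
By \eqref{H} and \eqref{out} with $i=0$, we have $\mu\to\infty$ as $\la\to\infty$.

Let $\sigma=\sigma(\mu)$. Since $h\le\mu^{1/2-\vartheta-\e}$, we have
$|L-\mu|\le C\mu^{-\e}\sigma$ on the spectral support of $v_0$. Put
$v=(\sigma^{-i}(L-\mu)^iv_0)_{0\le i<J}$, and let $\sT$ be $\sigma$ times the shift
matrix. Then
\[
\|(L-\mu-\sT)v\|\le\sigma(C\mu^{-\e})^J\|v\| .
\]
Let $\chi(x)$ be a cutoff equal to $1$ for $x\le\delta(\mu)$ and to $0$ for
$x\ge2\delta(\mu)$. Since $\delta(\mu)\ge\delta(\la)$, \eqref{out} and Caccioppoli's
inequality give $\|\chi v\|\ge\|v\|/2$ and
\[
\|(L-\mu-\sT)\chi v\|\le C\big(\mu^{C_0-\e J}+O(\la^{-\infty})\big)\|v\| .
\]
If $J$ is fixed with $\e J>C_0+4s$, this contradicts Theorem \ref{T1}.
\end{proof}

\section{Application to $N$-d degenerate parabolic equation}\label{S4}

\subsection{Carleman estimate}

\begin{theorem}\label{T3}
Let $N\ge2$, $0<\al<1+1/N$ and $k>k_*$. Let $A^0$ be smooth, and let $A=e^qA^0$ with
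$q$ given by \eqref{q} for $\theta=k/(k+1)$. Put
\[
\Theta(t)=\Big(\frac T{t(T-t)}\Big)^k .
\]
Almost surely, for every nonempty open $\om\subset\Om$ there are $C,\tau_0\ge1$ such
that, for all $T\in(0,1]$ and $\tau\ge\tau_0$, every solution of \eqref{E2} satisfies
\begin{equation}\label{Car}
\iint_Q\big(\tau\Theta\,w|\nabla\vp|^2+\tau^3\Theta^3\vp^2\big)e^{-2\tau\Theta}
\le C\iint_Qg^2e^{-\tau\Theta}+C\iint_{\om\times(0,T)}\vp^2e^{-\tau\Theta}.
\end{equation}
\end{theorem}

\begin{proof}
We use the Lebeau--Robbiano method in the form given by Miller \cite{Miller}: for a
self-adjoint $L\ge0$, the inequality \eqref{SI} with $\theta<1$ implies
\begin{equation}\label{obs}
\|e^{-hL}u\|^2\le Ce^{Ch^{-k}}\int_0^h\|e^{-tL}u\|_\om^2\,dt,\qquad0<h\le1,
\end{equation}
with $k=\theta/(1-\theta)$. By Theorem \ref{T2}, \eqref{obs} holds almost surely.

Let $\mathcal R$ be the sum of the two integrals on the right of \eqref{Car}. For
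$t\in(0,T)$ take $h=c\,t(T-t)/T$, with $c$ so small that $\Theta\le\frac54\Theta(t)$ on
$[t,t+h]$. By \eqref{obs} and Duhamel's formula,
\[
\|\vp(t)\|^2\le Ce^{C\Theta(t)}\int_t^{t+h}\big(\|g\|^2+\|\vp\|_\om^2\big)
\le Ce^{\frac32\tau\Theta(t)}\mathcal R
\]
for $\tau\ge\tau_0$. Integration in $t$ bounds the zero order term in \eqref{Car}.

For the gradient term, test \eqref{E2} with $\tau\Theta e^{-2\tau\Theta}\vp$. Since
$\Theta\ge1$ and $|\pt_t\Theta|\le k\Theta^2$, all the resulting terms are bounded by the
zero order term and by $C\mathcal R$.
\end{proof}

\begin{corollary}\label{C1}
Under the assumptions of Theorem \ref{T3}, almost surely the system \eqref{E1} is null
controllable from every nonempty open set $\om$ in every time $T>0$. The control can be
chosen with $\|f\|_{L^2(Q)}\le C\exp(CT^{-k})\|v_0\|$.
\end{corollary}

\begin{proof}
Apply the Hilbert uniqueness method to \eqref{obs} with $h=\min\{T,1\}$.
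\end{proof}

\subsection{Optimality}\label{S42}

\begin{theorem}\label{T4}
Let $N\ge2$ and $0<\al<1+1/N$. Let $A$ be any measurable symmetric matrix satisfying
\eqref{A}, and let $\overline\om\subset\Om$. For all large $\la$ there is
$u\in E_\la\setminus\{0\}$ with
\[
\|u\|_\om\le e^{-c\la^{\theta_*}}\|u\|.
\]
If $0<k<k_*$, then \eqref{obs} fails, and so does \eqref{Car} with constants
independent of $T\in(0,1]$.
\end{theorem}

\begin{proof}
The estimate \eqref{Car} with $g=0$ implies \eqref{obs}, because
$\|\vp(0)\|\le\|\vp(t)\|$. So only the first two assertions need a proof.

{\it Step 1: The case $\theta_*=1/2$.} Take $u_0$ of norm one, supported at a positive
distance from $\om$. The Davies--Gaffney inequality \cite{Davies} gives
$\|e^{-tL}u_0\|_\om\le e^{-c/t}$, while $\|e^{-tL}u_0\|\to1$ as $t\to0$. This rules out
\eqref{obs} for $k<1$. For the first assertion, take the projection of
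$e^{-L/\sqrt\la}u_0$ on $E_\la$.

{\it Step 2: A dimension count.} Let $\theta_*>1/2$. There are $ch^{1-N}$ disjoint balls
of radius $h$ at distance comparable to $h$ from $\pt\Om$. Each supports a function with
Rayleigh quotient $O(h^{\al-2})$. By the min-max principle,
\begin{equation}\label{dim}
\dim E_\la\ge c\la^{(N-1)/(2-\al)}=c\la^{N\theta_*}.
\end{equation}

Let $M\ge\sqrt\la$ be an integer. Fix a small $d_0$ with $\om\subset\{d>2d_0\}$, and put
$h=d_0/M$. For $0\le l\le M$, $u\in E_\la$ and $U=\cosh(\zeta\sqrt L)u$, let
\[
O_l=\{|\zeta|<1+lh\}\times\{d>2d_0-lh\},\qquad\mathcal Q_l(u)=\|U\|_{H^1(O_l)}^2 .
\]
Suppose that $\mathcal Q_0(u)\ge e^{-2M}\|u\|^2$ on $E_\la$. We show that
$\dim E_\la\le CM^N$. The argument adapts the dimension counts for harmonic functions
in \cite{CM,Li}.

We have $\mathcal Q_0\le\dots\le\mathcal Q_M\le e^{CM}\mathcal Q_0$. So for some $l$,
\[
\det\mathcal Q_{l+1}/\det\mathcal Q_l\le e^{C\dim E_\la}.
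\]
Hence $\mathcal Q_{l+1}\le e^{2C}\mathcal Q_l$ on a subspace of at least half the dimension.

Let $\chi$ be a cutoff equal to $1$ on $O_l$ and supported in $O_{l+1/2}$, with
$|\nabla\chi|\le C/h$. Cover the support of $\nabla\chi$ by $C_\eta M^N$ grid cubes of
side $\eta h$ contained in $O_{l+1}$. Suppose that $u$ lies in the subspace above, and
that $U$ has mean zero on each cube. The equation $(\pt_\zeta^2-L)U=0$ is uniformly
elliptic on $O_M$. The inequalities of Caccioppoli and Poincar\'e therefore give
\[
\mathcal Q_l(u)\le C\|\nabla(\chi U)\|^2\le C\|U\nabla\chi\|^2\le C\eta^2\mathcal Q_{l+1}(u)
\le C'\eta^2\mathcal Q_l(u).
\]
For small $\eta$ this forces $u=0$. Thus $\dim E_\la\le2C_\eta M^N$.

{\it Step 3: Conclusion.} By \eqref{dim}, the supposition of Step 2 fails for
$M=\lfloor c\la^{\theta_*}\rfloor$ with $c$ small. So there is a unit vector
$u\in E_\la$ with $\|U\|_{H^1(O_0)}\le e^{-M}$. Taking the trace at $\zeta=0$ proves the
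first assertion.

Given $k<k_*$, choose $\theta_1\in(\frac12,\theta_*)$ with $k(1-\theta_1)<\theta_1$. Put
$D=\la^{\theta_1}$ and $T=D/(10\la)$. Lemma \ref{L1} and the Taylor series of the
exponential give $\|e^{-tL}u\|_\om\le Ce^{-D}$ for $0\le t\le T$. But
$\|e^{-TL}u\|\ge e^{-D/10}$ and $T^{-k}=o(D)$. Hence \eqref{obs} fails.
\end{proof}

\section{Concluding remarks}\label{S5}

For $N\ge2$, $0<\al<1+1/N$ and $\overline\om\subset\Om$, the infimum of the admissible
exponents $k$ equals $k_*$. The infimum is the same whether it is taken over all
measurable matrices satisfying \eqref{A}, or only over $C^r$-small scalar
perturbations of one smooth matrix. The perturbation cannot be omitted in general, by
the examples in \cite{LW}.

Several points remain open. The endpoint $k=k_*$ is not decided, and the law of $q$
depends on $k$. Unlike the one-dimensional estimate of \cite{GYZ}, the estimate
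\eqref{Car} has weights independent of the space variable, and the weight on its right
side is larger than the one on its left side. Finally, \eqref{Car} is proved for the
degenerate equation itself. We do not claim that it holds uniformly for the
approximating Dirichlet problems of \cite{GYZ}.

\end{document}
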